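\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{An adaptive method for strongly monotone variational
inequalities, optimal for every subquadratic growth of the Lipschitz constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Equilibrium models, saddle-point problems and optimality conditions are commonly
written as variational inequalities (VIs) \cite{FP}. The standard first-order
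schemes for them descend from the extragradient method of G.~M.~Korpelevich
\cite{Kor,Nem}.

For a $\mu$-strongly monotone and $L$-Lipschitz operator $g$, the method of
Yu.~E.~Nesterov and L.~Scrimali \cite{NS} reaches accuracy $\eps$ in
$O(\frac L\mu\ln\frac1\eps)$ steps, and this order is optimal. F.~S.~Stonyakin
\cite{St} made that method adaptive. In his estimate $L$ is replaced by a mean
$\hat\beta$ of the constants found during the run. This mean may be far below
$L$, but in advance one only knows that $\hat\beta<2L$. For later
parameter-free methods see, for example, \cite{Dia}.

To predict the gain from adaptivity, one has to describe how the Lipschitz
constant varies. In minimization it is bounded near $x$ by $L_0+L_1\|g(x)\|$
\cite{Zh} or, more generally, by a subquadratic function of $\|g(x)\|$
\cite{Li}. Conditions of this kind were brought to VIs in
\cite{VNS,CL,GL,CLH,RFGS}. The closest work is that of M.~Rudomanov, I.~Fomin,
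A.~V.~Gasnikov and F.~S.~Stonyakin \cite{RFGS}. For the law $L_0+L_1\|g\|$ it
determines the complexity of monotone equations up to a logarithmic factor, with
a known bound $R$ on the distance to a solution.

In this paper we find the deterministic complexity of strongly monotone
equations, up to a constant factor, for \emph{every} growth law $\ell$ that is
subquadratic in the sense defined below. It equals
\begin{equation}\label{main}
\frac1\mu\int_{\mu\eps}^{\mu R}\ell(t)\frac{dt}t
+\inf_{s\ge\mu R}\left\{R^2\Big(\int_0^s\frac{dt}{\ell(t)}\Big)^{-2}
+R\Big(\int_{\mu R}^s\frac{\ell(t)^2}{t^3}\,dt\Big)^{1/2}\right\}.
\end{equation}
So the role of $\hat\beta$ passes to the mean of $\ell$ over $[\mu\eps,\mu R]$
on the logarithmic scale, and all larger Lipschitz constants cost only a term
independent of $\eps$. The bound is attained by one method, which does not know
$\ell$ and also handles constraints (Theorem~\ref{upper}). If $\ell$ grows at
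most linearly, the method does not need $R$ either. The matching lower bound is
Theorem~\ref{lower}.

Let $Q\subset\R^n$ be closed and convex, with projection $\Pi_Q$. We look for
the point $x^*\in Q$ such that
\begin{equation}\label{vi}
\ip{g(x^*)}{y-x^*}\ge0\quad\text{for all }y\in Q,
\end{equation}
where $g$ is continuous and, on its domain, satisfies
\begin{equation}\label{sm}
\ip{g(x)-g(y)}{x-y}\ge\mu\|x-y\|^2,\qquad\mu>0.
\end{equation}
We use the standard Euclidean norm. The norms $\ip{Bx}x^{1/2}$ of \cite{St}
reduce to it by a linear change of variables. We fix a starting point $x_0\in Q$,
an accuracy $\eps>0$ and a number $R\ge\max\{\|x_0-x^*\|,2\eps\}$. Complexity
means the number of evaluations of $g$.

We first recall the result to be improved. It uses Nesterov's merit function
\[
f(x)=\sup_{y\in Q}\Big\{\ip{g(y)}{x-y}+\frac\mu2\|x-y\|^2\Big\}.
\]

\begin{theorem}[F.~S.~Stonyakin, \cite{St}]\label{old}
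Let $g$ be $L$-Lipschitz on $Q$ and $\gamma=L/\mu$. The adaptive method of
\cite{St}, which uses $\mu$ but not $L$, gives after $k$ iterations a point
$\widetilde y_k$ with
\[
\frac\mu2\|\widetilde y_k-x^*\|^2\le f(\widetilde y_k)\le
\gamma^2f(x_0)\exp\Big(-\frac k{1+\hat\beta/\mu}\Big),\qquad\hat\beta<2L.
\]
\end{theorem}

\begin{remark}
Under the law $L_0+L_1\|g\|$, the constant $L$ on the ball of radius $R$ around
a zero of $g$ may be as large as $L_0e^{L_1R}$. For $Q=\R^n$, E.~Greenberg and
N.~Loizou \cite[Corollary 3.5]{GL} prove the bound
$O(\frac{L_0}\mu\ln\frac R\eps+(L_1R)^2)$. According to \cite{RFGS}, finding $x$
with $\|g(x)\|\le\delta$ for a monotone $g$ has complexity
$1+L_0R/\delta+(L_1R)^{6/5}$, up to the factor $\ln^{4/5}(2+L_1R)$. Thus the
exponent $6/5$, which reappears in Corollary~\ref{power}, is due to \cite{RFGS}.
\end{remark}

We turn to the new results. Fix $\alpha\in[1,2)$. A continuous nondecreasing
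function $\ell:[0,\infty)\to[\mu,\infty)$ is called \emph{admissible} if
$\ell(t)/t^\alpha$ is nonincreasing. Concave functions meet the last requirement
with $\alpha=1$. Put
\[
\rho(s)=\int_0^s\frac{dt}{\ell(t)},\qquad u(t)=\frac{R\ell(t)}t,\qquad
A(s)=\Big(\int_{\mu R}^{\max\{s,\mu R\}}u(t)^2\frac{dt}t\Big)^{1/2}.
\]
Integrals such as $\rho$ are used for minimization in \cite{Ty}. The two terms
of \eqref{main} are
\[
I=\frac1\mu\int_{\mu\eps}^{\mu R}\ell(t)\frac{dt}t,\qquad
H=\inf_{s\ge\mu R}\Big\{\frac{R^2}{\rho(s)^2}+A(s)\Big\}.
\]
We also write $\gamma_R=\ell(\mu R)/\mu$ and $W(s)=\gamma_R+A(s)$. The signs
$\lesssim$, $\gtrsim$, $\asymp$ hide factors that depend only on $\alpha$. We
shall often use that $\ell(cs)\le c^2\ell(s)$ for $c\ge1$. In particular,
$1\le\gamma_R\lesssim I$. Since $\int_0^s\frac{dt}{tu(t)}=\rho(s)/R$, H\"older's
inequality applied to $1=u^{2/3}u^{-2/3}$ gives
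\begin{equation}\label{holder}
\ln^+\frac s{\mu R}\le\Big(\frac{A(s)\rho(s)}R\Big)^{2/3}.
\end{equation}

The constraint will be represented by a convex function $\psi$. If $g$ is given
only on $Q$, then $\psi$ is the indicator function of $Q$. If $g$ is given on
$\R^n$, we may instead take the exact penalty $\psi=G\dist(\cdot,Q)$ with
$G\ge\|g(x^*)\|$. In both cases $0\in g(x^*)+\partial\psi(x^*)$. By \eqref{sm},
the residual $r(x)=\dist(0,g(x)+\partial\psi(x))$ then satisfies
\begin{equation}\label{res}
\|x-x^*\|\le r(x)/\mu.
\end{equation}
Our first method works under the following condition, where $\ell$ is admissible
and $B(x,h)$ denotes a closed ball:
\begin{equation}\label{loc}
r(x)\le s\quad\Longrightarrow\quad
g\text{ is $\ell(2s)$-Lipschitz on }
\operatorname{dom}\psi\cap B\big(x,s/\ell(2s)\big).
\end{equation}

For a centre $a$ and $\lambda>0$ let
$\psi_\lambda=\psi+\frac\lambda2\|\cdot-a\|^2$. A \emph{step} from $x$ with
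parameter $\beta$ is the extragradient step
\begin{equation}\label{step}
\begin{aligned}
y&=\argmin_z\big\{\ip{g(x)}z+\psi_\lambda(z)+\tfrac\beta2\|z-x\|^2\big\},\\
x'&=\argmin_z\big\{\ip{g(y)}z+\psi_\lambda(z)+\tfrac\beta2\|z-x\|^2\big\},\\
v'&=\beta(x-x')+g(x')-g(y)\ \in\ g(x')+\partial\psi_\lambda(x').
\end{aligned}
\end{equation}
Each minimization takes one projection onto $Q$. The step \emph{passes the test}
if
\begin{equation}\label{test}
\|g(y)-g(x)\|\le\tfrac\beta2\|y-x\|,\qquad
\|g(x')-g(y)\|\le\tfrac\beta2\|x'-y\|.
\end{equation}

\begin{algo}[Adaptive halving of the residual]\label{alg1}
The input is $a_0$ and $s_0\ge r(a_0)$. Put $\beta:=\mu$ and $s_k=2^{-k}s_0$.
Iteration $k=0,1,\dots$ is as follows.
\begin{enumerate}
\item If $s_k\le\mu\eps$, return $a_k$. Otherwise put $\beta:=\beta/4$, $m:=1$,
$d_k:=0$.
\item Make an \emph{attempt}: with $a=a_k$ and $\lambda=\beta/m$, perform $8m$
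consecutive steps \eqref{step} from $a$. As soon as a step fails \eqref{test},
double $\beta$, double $m$ too if $m>1$, and begin item 2 again.
\item If all steps pass, the attempt is \emph{complete}. Let $x',v'$ be its last
output, and put $d_k:=\|x'-a\|$. If $\|v'-\lambda(x'-a)\|\le s_k/2$, put
$a_{k+1}:=x'$ and go to the next iteration. Otherwise \emph{reject} the attempt,
double $m$ and go to item 2.
\end{enumerate}
\end{algo}

By construction $r(a_k)\le s_k$. In the next lemma, \eqref{eg1} is the usual
extragradient inequality \cite{Nem}. Inequality \eqref{eg2} is a strongly convex
variant of the monotonicity of the extragradient residual \cite{GLG,COZ,TD}.

\begin{lemma}\label{eg}
Suppose that a step passes \eqref{test}. For all $z\in\operatorname{dom}\psi$ and
$v\in g(x)+\partial\psi_\lambda(x)$,
\begin{gather}
(\beta+\lambda)\|x'-z\|^2+\tfrac\beta2\|y-x\|^2
+2\big[\ip{g(y)}{y-z}+\psi_\lambda(y)-\psi_\lambda(z)\big]
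\le\beta\|x-z\|^2,\label{eg1}\\
\Big(1+\frac\lambda{2\beta}\Big)\|v'\|^2\le\|v\|^2.\label{eg2}
\end{gather}
\end{lemma}

\begin{proof}
Strong convexity of the two problems in \eqref{step} gives
\begin{align*}
\ip{g(x)}{y-x'}+\psi_\lambda(y)-\psi_\lambda(x')
&\le\tfrac\beta2\big(\|x'-x\|^2-\|y-x\|^2-\|x'-y\|^2\big),\\
\ip{g(y)}{x'-z}+\psi_\lambda(x')-\psi_\lambda(z)
&\le\tfrac\beta2\big(\|z-x\|^2-\|x'-x\|^2\big)-\tfrac{\beta+\lambda}2\|z-x'\|^2.
\end{align*}
Add them and use
$\ip{g(y)-g(x)}{y-x'}\le\frac\beta4(\|y-x\|^2+\|x'-y\|^2)$. This proves
\eqref{eg1}.

Put $p=\beta(x-y)$ and $q=\beta(x-x')$. The vectors $v-g(x)$, $p-g(x)$ and
$v'-g(x')$ are subgradients of $\psi_\lambda$ at $x$, $y$ and $x'$. Add the three
subgradient inequalities along the cycle $x\to y\to x'\to x$ and the inequality
$\ip{g(x')-g(x)}{x'-x}\ge0$. After multiplication by $2\beta$ we get
\begin{align*}
\tfrac\lambda\beta\big(\|q\|^2+\|q-p\|^2\big)
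&\le2\ip vp+2\ip p{q-p}-2\ip{v'}q\\
&\le\|v\|^2-\|v'\|^2+\|v'-q\|^2-\|q-p\|^2.
\end{align*}
By \eqref{test}, $\|v'-q\|\le\|q-p\|$. Hence also
$\|v'\|^2\le2(\|q\|^2+\|q-p\|^2)$, and \eqref{eg2} follows.
\end{proof}

The cost of an iteration is controlled by the distance $d_k$ that it covers, and
the squares of these distances are summable.

\begin{theorem}\label{chain}
Let \eqref{loc} hold and $\|a_0-x^*\|\le2R$. Consider any moment of iteration $k$
of Algorithm~\ref{alg1}, and put $\Delta^2=d_0^2+\dots+d_k^2$. Then
\begin{equation}\label{fejer}
\|a_k-x^*\|\le\|a_0-x^*\|,\qquad\Delta^2\le5\|a_0-x^*\|^2.
\end{equation}
If $s_k>\mu R$, the number of evaluations made so far is
\begin{equation}\label{partial}
\lesssim1+\ln\gamma_R+\ln\frac{s_0}{\mu R}+\frac\Delta R\,W(s_0).
\end{equation}
The algorithm returns a point with residual at most $\mu\eps$, and its total
number of evaluations is
\begin{equation}\label{total}
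\lesssim I+A(s_0)+\ln^+\frac{s_0}{\mu R}.
\end{equation}
\end{theorem}

\begin{proof}
Consider an attempt with centre $a=a_k$, and write $s=s_k$. Its steps produce
$y^i,x^{i+1},v^{i+1}$, where $x^0=a$. Choose $v^0\in g(a)+\partial\psi(a)$ with
$\|v^0\|\le s$. Let $x_\lambda$ be the zero of $g+\partial\psi_\lambda$, and let
$\delta_\lambda=\|x_\lambda-a\|$. Strong monotonicity gives
$\lambda\delta_\lambda\le s$. Monotonicity of $g+\partial\psi$ and the
Cauchy--Schwarz inequality give
$(\delta_{\lambda'}-\delta_\lambda)(\lambda\delta_\lambda-\lambda'\delta_{\lambda'})\ge0$.
So $\delta_\lambda$ is nonincreasing in $\lambda$.

For $z=x_\lambda$ the bracket in \eqref{eg1} is nonnegative. As long as the tests
are passed, Lemma~\ref{eg} therefore gives
\begin{equation}\label{contr}
\|x^i-x_\lambda\|\le2^{-i/(2m)}\delta_\lambda,\qquad
\|y^i-x_\lambda\|\le(1+\sqrt2)\|x^i-x_\lambda\|,\qquad
\|v^i\|\le2^{-i/(4m)}s.
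\end{equation}

Suppose that the attempt is complete, and let $d=\|x^{8m}-a\|$. By \eqref{contr},
\begin{equation}\label{compl}
\tfrac{15}{16}\delta_\lambda\le d\le\tfrac{17}{16}\delta_\lambda,\qquad
\|v^{8m}\|\le\tfrac s4,\qquad
\|y^i-a\|\ge\tfrac34\delta_\lambda\quad(7m\le i<8m).
\end{equation}
For $z=x^*$ the bracket in \eqref{eg1} is at least
$\frac\lambda2(\|y-a\|^2-\|x^*-a\|^2)$. Hence the numbers
$\Gamma_i=\|a-x^*\|^2-\|x^i-x^*\|^2$ satisfy
\[
\Gamma_0=0,\qquad(m+1)\Gamma_{i+1}\ge m\Gamma_i+\|y^i-a\|^2.
\]
When this recursion is unrolled, the last $m$ terms have total weight
$1-(1+1/m)^{-m}\ge\frac12$. Thus
$\Gamma_{8m}\ge\frac9{32}\delta_\lambda^2\ge d^2/5$. This holds for every
complete attempt, rejected or not, so telescoping gives \eqref{fejer}. Together
with \eqref{res} it also gives $d_k\le\sqrt5\,s_k/\mu$.

Next we bound $\beta$. By \eqref{contr},
$r(x^i)\le\|v^i\|+\lambda\|x^i-a\|\le3s$. Proximal maps are nonexpansive, so
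\[
\|y^i-x^i\|\le\|v^i\|/\beta\le s/\beta,\qquad
\|x^{i+1}-y^i\|\le\|g(y^i)-g(x^i)\|/\beta.
\]
If $\beta\ge2\ell(6s)$, then by \eqref{loc} first $y^i$ and then $x^{i+1}$ lie in
$B(x^i,3s/\ell(6s))$, and the test is passed. Since
$\ell(6s_k)\le4\ell(6s_{k+1})$, induction shows that $\beta\le4\ell(6s_k)$ in all
attempts of iteration $k$. If $b_j$ is the number of doublings of $\beta$ in
iteration $j$, it follows that
\begin{equation}\label{doubl}
\sum_{j\le k}b_j\le2(k+1)+\log_2\frac{4\ell(6s_0)}\mu
\lesssim k+1+\ln\gamma_R+\ln^+\frac{s_0}{\mu R}.
\end{equation}

Iteration $k$ contains at most $b_k+1$ attempts with $m=1$. Afterwards $m$ doubles
at each attempt, so the remaining attempts cost $O(m)$ evaluations, where $m$
refers to the latest attempt begun. If $m>1$ and this attempt has parameter
$\lambda$, then the preceding complete attempt had parameter $2\lambda$ and was
rejected. By \eqref{compl}, its displacement $d$ satisfies $2\lambda d>s_k/4$. By
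\eqref{compl} and $\delta_\lambda\ge\delta_{2\lambda}$, we have
$d_k\ge\frac{15}{17}d$. So $m=\beta/\lambda\lesssim\ell(s_k)d_k/s_k$, and at any
moment the cost of iteration $k$ is
\begin{equation}\label{one}
\lesssim1+b_k+u(s_k)\,d_k/R.
\end{equation}

Comparison with the integrals over $[s_j/2,s_j]$ gives
$\sum_{s_j>\mu R}u(s_j)^2\lesssim W(s_0)^2$. Now \eqref{partial} follows from
\eqref{doubl}, \eqref{one} and the Cauchy--Schwarz inequality. For
$\mu\eps<s_j\le\mu R$ we have $1+u(s_j)d_j/R\lesssim\ell(s_j)/\mu$, and the sum of
these numbers is $\lesssim I$. This proves \eqref{total}.
\end{proof}

\begin{remark}
If $\psi$ is the indicator of $Q$, Algorithm~\ref{alg1} uses the same information
as the method of \cite{St} and never leaves $Q$. By \eqref{sm},
$f(x)\le r(x)^2/(2\mu)$, so its output satisfies $f\le\mu\eps^2/2$. Under the
assumptions of Theorem~\ref{old}, condition \eqref{loc} holds with $\ell\equiv L$.
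Take
\[
a_0=\Pi_Q(x_0-g(x_0)/\mu),\qquad s_0=\|\mu(x_0-a_0)+g(a_0)-g(x_0)\|.
\]
Then $\|a_0-x^*\|\le2\gamma R$ and $r(a_0)\le s_0\le6\gamma^2\mu R$. So
\eqref{total}, with $\gamma R$ in place of $R$, is $O(\gamma\ln(\gamma R/\eps))$.
This is the order that Theorem~\ref{old} guarantees in advance. The same run obeys
\eqref{total} for every smaller admissible $\ell$ that satisfies \eqref{loc}.
\end{remark}

Estimate \eqref{total} depends on the initial residual, which may be huge. We now
modify the method to remove this dependence. Let $\lip g(x)$ be the limit of the
Lipschitz constants of $g$ on $B(x,h)$ as $h\to0$. From here on $g$ satisfies
\eqref{sm} on $\R^n$, and
\begin{equation}\label{prof}
\lip g(x)\le\mathcal L(\|g(x)\|)\quad\text{for all }x\in\R^n,
\end{equation}
where $\mathcal L$ is admissible. We take
\[
G\ge\|g(x^*)\|,\qquad\psi=G\dist(\cdot,Q),\qquad\ell(t)=\mathcal L(G+t).
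\]
For $Q=\R^n$ we take $G=0$, so that $\ell=\mathcal L$. For constrained monotone
problems, the need for a parameter such as $G$ in complexity bounds is shown in
\cite[Theorem 5.1]{RFGS}.

The function $\ell$ is admissible. Since $\ell(4G)\le25\ell(0)$, we have
\begin{equation}\label{floor}
W(4G)\lesssim\gamma_R.
\end{equation}
If $\|b\|\le G$, then $\lip g(x)\le\ell(\|g(x)-b\|)$. By the chain rule along
segments,
\begin{equation}\label{gron}
x\mapsto\rho(\|g(x)-b\|)\quad\text{is $1$-Lipschitz}.
\end{equation}
If $r(x)\le s$, then $\|g(x)-b\|\le s$ for some such $b$. As
$\rho(s)+s/\ell(2s)\le\rho(2s)$, property \eqref{gron} implies \eqref{loc}.

The modification alternates Algorithm~\ref{alg1} with normalized steps. Such steps
are classical \cite[Section 3.2]{Nes}, and for $(L_0,L_1)$-smooth minimization
they are studied in \cite{VRNSS}. Here their length is set by the distances that
Algorithm~\ref{alg1} has covered.

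\begin{algo}[Modification of Algorithm~\ref{alg1}]\label{alg2}
The input includes a number $D_0\ge0$. Put $a:=x_0$, $s:=\|g(x_0)\|$, $D:=D_0$.
Epoch $N=1,2,4,\dots$ is as follows.
\begin{enumerate}
\item Put $z_0=x_0$ and compute
\[
z_{i+1}=\Pi_Q\Big(z_i-\frac D{\sqrt N}\,\frac{g(z_i)}{\|g(z_i)\|}\Big),
\qquad0\le i<N.
\]
If $g(z_i)=0$, return $z_i$. Whenever $\|g(z_i)\|<s$, put $a:=z_i$ and
$s:=\|g(z_i)\|$.
\item Run Algorithm~\ref{alg1} from $(a,s)$ for at most $N$ evaluations. If it
returns a point, return the projection of that point onto $Q$.
\item Otherwise it was interrupted in some iteration $k$. Put $a:=a_k$, $s:=s_k$
and $D:=\max\{D,\frac14(d_0^2+\dots+d_k^2)^{1/2}\}$.
\end{enumerate}
\end{algo}

Write $N_*=\gamma_R+H$. The next lemma explains what the normalized steps achieve.

\begin{lemma}\label{margin}
Let $z\in Q$, $\|z-x^*\|\le2R$, $\theta\ge0$ and
\[
\ip{g(z)}{z-x^*}\le\frac{\theta R}{\sqrt{N_*}}\,\|g(z)\|.
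\]
If $\theta\le\frac14$, then $W(\|g(z)\|)\lesssim N_*$. If $\alpha=1$, then
$W(\|g(z)\|)\lesssim N_*(1+\sqrt\theta)$ for every $\theta$.
\end{lemma}

\begin{proof}
By \eqref{floor} we may assume $\|g(z)\|>4G$. We may also assume
$\theta\le2\sqrt{N_*}$. Choose $\hat s\ge\mu R$ with
$R^2/\rho(\hat s)^2+A(\hat s)\le N_*$, and put
\[
\sigma=\rho^{-1},\qquad h_0=\frac R{2\sqrt{N_*}},\qquad M=48\sqrt{N_*}.
\]
Then $\rho(\hat s)\ge2h_0$, so $A(\sigma(2h_0))\le N_*$.

Let $h$ belong to the range of $\rho$, with
$\max\{h_0,4\theta h_0\}\le h\le4R$. Put $y=x^*+hg(z)/\|g(z)\|$. By \eqref{gron},
$\|g(y)-g(x^*)\|\le\sigma(h)$. Monotonicity and \eqref{vi} give
\[
-\tfrac h2\|g(z)\|\ge\ip{g(z)}{z-y}\ge\ip{g(y)}{z-y}\ge-hG-6R\sigma(h).
\]
Since $G<\|g(z)\|/4$, we obtain
\begin{equation}\label{level}
\|g(z)\|\le24R\sigma(h)/h\le M\sigma(h).
\end{equation}

We claim that $A(Ms)\lesssim N_*$ for some $s\in[\sigma(h_0),\sigma(2h_0)]$. If
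$M\sigma(h_0)\le\sigma(2h_0)$, take $s=\sigma(h_0)$. Otherwise this interval has
logarithmic length less than $\ln M$, and the integral of $dt/(tu(t))$ over it
equals $h_0/R$. So it contains a point $s$ with $u(s)\le2\sqrt{N_*}\ln M$. On
$[s,Ms]$ we have $u\le M^{\alpha-1}u(s)$. As $\alpha<2$,
\[
A(Ms)\le A(s)+2\sqrt{N_*}\,M^{\alpha-1}\ln^{3/2}M\lesssim N_*.
\]
This proves the claim. For $\theta\le\frac14$ the lemma now follows from
\eqref{level} with $h=\rho(s)$.

Let $\alpha=1$ and $\theta>\frac14$. Then $u$ is nonincreasing and $\rho$ is
unbounded. For $t\le s$ we have $\ell(t)\ge\max\{\mu,t\ell(s)/s\}$. With
$\tau=\ln^+(s/(\mu R))$, integration gives
\[
h_0\le\rho(s)\le\frac s{\ell(s)}\Big(1+\ln\frac{\ell(s)}\mu\Big)
\le\frac R{u(s)}(1+\ln N_*+\tau).
\]
Also $\tau u(s)^2\le A(s)^2\le N_*^2$. Use the first estimate if
$\tau\le N_*^{1/3}$ and the second otherwise. In both cases
$u(s)\lesssim N_*^{5/6}$.

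Apply \eqref{level} with $h=4\theta h_0$. If $\sigma(h)\le s$, the claim finishes
the proof. Otherwise we combine the claim with
\[
\int_{Ms}^{M\sigma(h)}u^2\frac{dt}t\le\int_s^{\sigma(h)}u^2\frac{dt}t
\le u(s)^3\int_s^{\sigma(h)}\frac{dt}{tu(t)}\le u(s)^3\frac hR
\lesssim\theta N_*^2.\qedhere
\]
\end{proof}

Theorem~\ref{chain} and Lemma~\ref{margin} lead to the main estimate.

\begin{theorem}\label{upper}
Let $g$ satisfy \eqref{sm} and \eqref{prof} on $\R^n$, let $G\ge\|g(x^*)\|$, and
let $\ell=\mathcal L(G+\cdot)$. Suppose that either $\alpha=1$ and $D_0=0$, or
$1\le\alpha<2$ and $D_0=R$. Then Algorithm~\ref{alg2} returns $x\in Q$ with
$\|x-x^*\|\le\eps$, and its number of evaluations is
\[
\lesssim I+H+\ln\Big(1+\frac G{\mu R}\Big).
\]
For $Q=\R^n$ and $G=0$ this is \eqref{main}, and moreover $f(x)\le\mu\eps^2/2$.
\end{theorem}

\begin{proof}
The accuracy follows from \eqref{res} and, for $Q=\R^n$, from $f\le r^2/(2\mu)$.

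In item 1, put $\nu_i=\ip{g(z_i)}{z_i-x^*}/\|g(z_i)\|$. Then $\nu_i\ge0$, because
$z_i\in Q$, and
\[
\|z_{i+1}-x^*\|^2\le\|z_i-x^*\|^2-\frac{2D}{\sqrt N}\nu_i+\frac{D^2}N.
\]
If $D\le R$, all $z_i$ lie in $B(x^*,\sqrt2R)$. If Algorithm~\ref{alg1} starts in
this ball, then by \eqref{fejer} its points $a_k$ stay there and
$\Delta\le\sqrt{10}R<4R$. By induction, $D\le R$ and $\|a-x^*\|\le\sqrt2R$
throughout. For $D>0$, summation gives $\min_{i<N}\nu_i\le R^2/(D\sqrt N)$. So some
$z_i$ satisfies the assumptions of Lemma~\ref{margin} with
\begin{equation}\label{theta}
\theta=\frac RD\sqrt{\frac{N_*}N}.
\end{equation}

Call an epoch \emph{early} if it reaches item 3 and ends with
$s>\max\{\mu R,4G\}$. Since $s$ never increases, the early epochs come first. We
show that they all have $N\lesssim N_*$.

Consider an early epoch $N$. Let $s$ be the value after item 1, and put
$W_N=W(s)$. We have $4G<s\le\|g(x_0)\|$, hence $s\le\frac43\|g(x_0)-g(x^*)\|$.
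Concavity of $\rho$ and \eqref{gron} give $\rho(s)\le\frac43R$. Item 2 spent $N$
evaluations, so \eqref{partial} and \eqref{holder} yield
\begin{equation}\label{fail}
N\lesssim W_N^{2/3}+\frac{D^+}R\,W_N\lesssim W_N,
\end{equation}
where $D^+$ is the value of $D$ after item 3.

If $D_0=R$ and $N\ge16N_*$, then $\theta\le\frac14$ in \eqref{theta}.
Lemma~\ref{margin} and \eqref{fail} give $N\lesssim W_N\lesssim N_*$.

Now let $\alpha=1$ and $D_0=0$. For early epochs put
\[
\zeta_N=\frac{W_N/N_*}{1+(N_*/N)^{3/2}}.
\]
Lemma~\ref{margin} with $z=x_0$ and $\theta=\sqrt{N_*}$ gives
$W_N\lesssim N_*^{5/4}$. By \eqref{fail}, there is therefore an absolute constant
$C_1\ge1$ such that $D^+\gtrsim RN/W_N$ whenever $N\ge C_1N_*^{5/6}$. For such $N$,
the next epoch has $\theta\lesssim(W_N/N_*)(N_*/N)^{3/2}$ in \eqref{theta}. If
that epoch is early too, Lemma~\ref{margin} gives
\[
\zeta_{2N}\lesssim1+\sqrt{\zeta_N}.
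\]
For $N\le2C_1N_*^{5/6}$, the bound $W_N\lesssim N_*^{5/4}$ gives
$\zeta_N\lesssim1$ directly. By induction, all $\zeta_N$ are bounded by an
absolute constant. So an early epoch with $N\ge N_*$ has $W_N\lesssim N_*$, and
again $N\lesssim N_*$ by \eqref{fail}.

After the first epoch that is not early, every epoch starts with
$s\le\max\{\mu R,4G\}$. By \eqref{total} and \eqref{floor}, Algorithm~\ref{alg1}
then needs $\lesssim I+\ln(1+G/(\mu R))$ evaluations. The method stops once $N$
exceeds this number. Epoch $N$ costs at most $2N$ evaluations, the budgets double,
and $N_*\lesssim I+H$. The theorem follows.
\end{proof}

We now show that \eqref{main} cannot be improved for any admissible $\ell$. Let
$Q=\R^n$ and $x_0=0$. Denote by $\mathcal F$ the class of operators on $\R^n$ that
satisfy \eqref{sm}, $\lip g\le\ell(\|g\|)$ and $\|x^*\|\le R$.

We use a resisting oracle in the manner of \cite{NY}, and two classical facts
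\cite{BC}. A nonexpansive map from a subset of a Euclidean space into that space
has a nonexpansive extension to the whole space (Kirszbraun). If the gradient $P$
of a convex function is $\Lambda$-Lipschitz, then
$\ip{P(x)-P(y)}{x-y}\ge\|P(x)-P(y)\|^2/\Lambda$ (Baillon--Haddad).

The hard operator consists of blocks. Each block is a linear chain far from its
solution and a radial field near it. It stays hidden until the preceding block has
been partly solved.

\begin{lemma}\label{hard}
Let $\ell(0)\ge2\mu$. Take numbers $s_1\ge\dots\ge s_J>0$, numbers $D_j>0$ with
$\sum_jD_j^2\le R^2$, and even integers $N_j\ge2$, such that
\begin{equation}\label{cond}
64\mu D_j\le s_j,\qquad256\rho(s_j)\le\frac{D_j}{\sqrt{N_j}},\qquad
\frac{s_jN_j}{D_j}\le2^{-17}\ell(s_j),\qquad
s_{j+1}D_{j+1}\le\frac{s_jD_j}{648}.
\end{equation}
Let $n\ge2\sum_jN_j$ and $1\le i\le J$. Every deterministic method that makes at
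most $\frac12\sum_{j\le i}N_j$ evaluations has, for some $g\in\mathcal F$, error at
least $\frac14(\sum_{j\ge i}D_j^2)^{1/2}$.
\end{lemma}

\begin{proof}
\emph{One block.} We omit the index $j$. Put $K=D/\sqrt N$, $\Lambda=sN/D$ and
$q=1-1/N$. On $\R^N$ define $Se_k=e_{k+1}$ for $k<N$, $Se_N=0$, and
\[
Tz=z-qSz,\qquad w=K(1,q,\dots,q^{N-1}).
\]
Then $Tw=Ke_1$ and $\|w\|\le D$. Since $q^{N-1}\ge1/e$, the last $N/2$ coordinates
of $w$ have norm at least $D/4$. Moreover,
\begin{equation}\label{T}
\ip{Tz}z=\tfrac12\big(\|Tz\|^2+\|z\|^2-q^2\|Sz\|^2\big)
\ge\tfrac12\|Tz\|^2+\tfrac1{2N}\|z\|^2.
\end{equation}

Let $\omega(0)=0$, $\omega'=\min\{\ell(\omega)/4,\Lambda\}$, and
$P(z)=\omega(\|z\|)z/\|z\|$ with $P(0)=0$. The function $\omega$ is increasing and
convex. So $P$ is the gradient of a convex function, and
$\lip P\le\min\{\ell(\|P\|)/4,\Lambda\}$. Define $h$ by $\omega(h)=s/64$. By
\eqref{cond},
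\[
h\le4\rho(s)+\frac s{64\Lambda}\le\frac K{32}.
\]
Put $F(z)=P(z)$ for $\|z\|\le h$, and $F(z)=\Lambda Tz+\mu w$ for $\|z\|\ge D/8$.
We claim that on the union of these two sets
\begin{equation}\label{coco}
\ip{F(z)-F(y)}{z-y}-\frac1{4\Lambda}\|F(z)-F(y)\|^2\ge0.
\end{equation}
Within each set this follows from the Baillon--Haddad inequality or from \eqref{T}.
Let $\|z\|\ge D/8$ and $\|y\|\le h$. Then $F(z)-F(y)=\Lambda(Tz+b)$, where
$\eta=\|b\|\le s/(32\Lambda)=D/(32N)\le K/32$. By \eqref{T}, the left side of
\eqref{coco} divided by $\Lambda$ is at least
\[
\frac{\|Tz\|^2}4-\Big(h+\frac\eta2\Big)\|Tz\|
+\|z\|\Big(\frac{\|z\|}{2N}-\eta\Big)-\eta h-\frac{\eta^2}4
\ge\frac{K^2}{256}-(h+\eta)^2\ge0.
\]

Inequality \eqref{coco} says that $z-F(z)/(2\Lambda)$ is nonexpansive. By
Kirszbraun's theorem, $F$ extends to $\R^N$ with \eqref{coco} preserved. The
extension is monotone and $4\Lambda$-Lipschitz. Monotonicity along rays gives
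\begin{equation}\label{ray}
\ip{F(z)}z\ge\frac s{64}\|z\|\qquad(\|z\|\ge h).
\end{equation}

\emph{Joining the blocks.} For $x=(x^{(1)},\dots,x^{(J)})$ with
$x^{(j)}\in\R^{N_j}$, put $z_j=x^{(j)}-w_j$, $\chi_0=1$ and
\begin{gather*}
\chi_j=\min\{1,(3-12\|z_j\|/D_j)_+\},\qquad
\varphi_j=\big(\ip{z_j}{e_1}+2K_j-3K_j\chi_{j-1}\big)_+,\\
g^{(j)}(x)=\mu z_j+F_j(z_j)+\Lambda_j\varphi_je_1.
\end{gather*}
The operator $g=(g^{(j)})_j$ vanishes at $x^*=(w_j)_j$, and $\|x^*\|\le R$.

\emph{Strong monotonicity.} By subdividing segments, it suffices to check
\eqref{sm} for two points with $\|\Delta z_j\|\le D_j/24$ for all $j$. Here
$\Delta$ denotes the increment between the two points. From
$(\Delta t_+)(\Delta t)\ge(\Delta t_+)^2$ and $\Lambda_jK_j^2=s_jD_j$ we get
\[
\Lambda_j\Delta\varphi_j\ip{\Delta z_j}{e_1}
\ge\Lambda_j\big((\Delta\varphi_j)^2+3K_j\Delta\varphi_j\Delta\chi_{j-1}\big)
\ge-\tfrac94s_jD_j(\Delta\chi_{j-1})^2.
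\]
Suppose $\Delta\chi_{j-1}\ne0$. Then $\|z_{j-1}\|>D_{j-1}/6$ at one of the points,
so $\|z_{j-1}\|\ge D_{j-1}/8$ at both. By \eqref{T} and \eqref{cond},
\[
\ip{\Delta F_{j-1}}{\Delta z_{j-1}}\ge\frac{s_{j-1}}{2D_{j-1}}\|\Delta z_{j-1}\|^2
\ge\frac{s_{j-1}D_{j-1}}{288}(\Delta\chi_{j-1})^2
\ge\tfrac94s_jD_j(\Delta\chi_{j-1})^2.
\]
Thus each negative term is paid for by the preceding block, and \eqref{sm} holds.

\emph{The growth condition.} Given $x$, let $j$ be the first index with
$\|z_j\|\ge h_j$, or $j=J+1$ if there is none. Near $x$, for $k<j$, we have
$\chi_k=1$, $\varphi_k=0$ and $g^{(k)}=\mu z_k+P_k(z_k)$. In particular
$\|P_k(z_k)\|\le\|g(x)\|$. So the terms $P_k$, $k<j$, together contribute at most
$\ell(\|g(x)\|)/4$ to $\lip g(x)$.

Let $j\le J$. Since $\chi_{j-1}=1$, we have $\varphi_j\ip{z_j}{e_1}\ge0$, and
\eqref{ray} gives $\|g(x)\|\ge s_j/64$. Hence for $k\ge j$
\[
\Lambda_k\le\bar\Lambda:=2^{-17}\ell(s_j)\le\ell(\|g(x)\|)/32.
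\]
The term $F_k+\Lambda_k\varphi_ke_1$ is $5\bar\Lambda$-Lipschitz in $z_k$. For
$k=j$ it is locally independent of the other blocks. For $k>j$ its Lipschitz
constant in $z_{k-1}$ is at most $36\Lambda_kK_k/D_{k-1}\le\bar\Lambda$, because
\[
(\Lambda_kK_k)^2=\Lambda_ks_kD_k
\le\frac{\Lambda_k\Lambda_{k-1}D_{k-1}^2}{648N_{k-1}}
\le\frac{\bar\Lambda^2D_{k-1}^2}{36^2}.
\]
Altogether,
$\lip g(x)\le\mu+\ell(\|g(x)\|)/4+6\bar\Lambda\le\ell(\|g(x)\|)$.

\emph{The resisting oracle.} For $0\le k\le N_j/2$, let $E_{j,k}$ consist of the
vectors whose block $j$ is supported on its first $k$ coordinates and whose later
blocks vanish. On $E_{j,k}$ we have $\|z_l\|\ge D_l/4$ and $\chi_l=0$ for all
$l\ge j$. Therefore
\[
g^{(l)}(x)=\mu x^{(l)}+\Lambda_l\big(Tx^{(l)}+(\varphi_l-K_l)e_1\big)
\qquad(l\ge j).
\]
For $l>j$ we have $\varphi_l=K_l$, so $g^{(l)}(x)=0$. Block $j$ of $g(x)$ is
supported on its first $k+1$ coordinates. List the spaces $E_{j,k}$ in
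lexicographic order as $\{0\}=V_0\subset V_1\subset\cdots$, ending with the whole
space. Then $g(V_k)\subset V_{k+1}$.

For every linear isometric embedding $U$ into $\R^n$, the operator
\[
g_U(x)=Ug(U^Tx)+\mu(x-UU^Tx)
\]
belongs to $\mathcal F$. We choose $U$ during the run. Before query number
$k=0,1,\dots$ it is fixed on $V_k$. On receiving the query $x$, we require all
columns of $U$ chosen later to be orthogonal to $x$, and we fix $U$ on $V_{k+1}$.
The dimension $n$ leaves room for this. Then $U^Tx\in V_k$, and the answer does not
depend on later choices. Treat the output $\hat x$ as one more query. Under the
stated budget, $U^T\hat x\in E_{i,N_i/2}$. Hence
$\|\hat x-Ux^*\|^2\ge\sum_{j\ge i}D_j^2/16$.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $\ell$ be
admissible, $\ell(0)\ge C\mu$ and $\eps\le cR$, and let $n$ be large enough. Every
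deterministic method that finds $x^*$ to within $\eps$ for all $g\in\mathcal F$
makes at least $c(I+H)$ evaluations on some $g\in\mathcal F$. This holds even if
the method knows $\ell$, $\mu$ and $R$.
\end{theorem}

\begin{proof}
All constants in this proof are absolute. We apply Lemma~\ref{hard} twice.

To obtain $I$, take
\[
s_j=32^{1-j}\mu R,\qquad D_j=\frac{s_j}{64\mu},\qquad
N_j=2\lfloor c_0\ell(s_j)/\mu\rfloor,
\]
and let $J$ be the last index with $D_J>4\eps$. For $t\le s$ we have
$\ell(t)\ge\max\{\mu,\ell(s)t^2/s^2\}$, whence
$\rho(s)\le2s/\sqrt{\mu\ell(s)}$. So the assumptions of the lemma hold if $c_0$ is
small and $C\ge1/c_0$. With $i=J$ it shows that more than $\frac12\sum_jN_j$
evaluations are needed. This sum is $\gtrsim I$, since $\ell$ is nondecreasing and
$s_J\le2^{13}\mu\eps$.

As $I\gtrsim\gamma_R$, it remains to obtain $H$ when $H>\gamma_R\ge C$. If
$A(s)\le H/2$ and $s\ge\mu R$, then $\rho(s)\le R\sqrt{2/H}$ by the definition of
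$H$. By \eqref{holder}, this cannot hold for all large $s$. So there is $\hat s$
with
\[
A(\hat s)=H/2,\qquad\rho(\hat s)\le R\sqrt{2/H}.
\]
Put $t_0=\mu R$. Let $t_{k+1}$ be the first point where $\ell=648\ell(t_k)$, as
long as such a point exists in $[t_k,\hat s]$. Then $t_{k+1}>25t_k$.

Write $u_k=u(t_k)$. Between $t_k$ and the next point (or $\hat s$), the integral of
$u^2\,dt/t$ is $\lesssim u_k^2$. On the disjoint intervals $[t_k/2,t_k]$ we have
$u_k/4\le u\le2u_k$. Since $u_0=\gamma_R<H$, these facts give
\[
\sum_ku_k^2\asymp H^2,\qquad
\sum_k\frac1{u_k}\lesssim\frac{\rho(\hat s)}R\lesssim H^{-1/2}.
\]

To the level $s=t_k$ we assign
\[
D=c_1Ru_k/H,\qquad N=2\lfloor c_2u_k^2/H\rfloor,
\]
and we discard the levels with $N=0$. First choose $c_1$ so that
$\sum D^2\le(R/64)^2$. This gives the first condition in \eqref{cond}. Next,
\[
D/\sqrt N\ge c_1R/\sqrt{2c_2H},\qquad sN/D\le2c_2\ell(s)/c_1,
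\]
so the second and third conditions hold for small $c_2$. Finally,
$sD=c_1R^2\ell(s)/H$, so the fourth holds when the levels are listed in decreasing
order.

The discarded levels have $u_k<\sqrt{H/c_2}$. They contribute at most
$(H/c_2)^{3/2}\sum_k1/u_k\lesssim H$ to $\sum_ku_k^2$. For large $C$ this is less
than half of the sum. Choose $i$ so that the retained blocks $j\le i$, and also the
blocks $j\ge i$, carry at least half of the remaining sum. Then
$\sum_{j\le i}N_j\gtrsim H$ and $\sum_{j\ge i}D_j^2\gtrsim R^2$. For small $c$,
Lemma~\ref{hard} shows that $\gtrsim H$ evaluations are needed.
\end{proof}

To illustrate the results, we evaluate \eqref{main} for the power laws
$\ell(t)=L_0+L_1t^p$ with $L_1>0$ and $0<p<2$. They are admissible with
$\alpha=\max\{1,p\}$. Put
\[
\gamma_0=L_0/\mu,\qquad X=R\,L_0^{1-1/p}L_1^{1/p}.
\]

\begin{corollary}\label{power}
Under the assumptions of Theorem~\ref{lower}, the deterministic complexity of
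$\mathcal F$ has the order shown in Table~\ref{tab}, with constants that depend
only on $p$. Algorithm~\ref{alg2} attains it.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Optimal complexity for $\ell(t)=L_0+L_1t^p$ and $Q=\R^n$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Growth & Number of evaluations & Input of Algorithm~\ref{alg2}\\ \hline
$0<p<1$ & $\gamma_0\ln(R/\eps)+\gamma_0^{1-p}X^p$ & $\mu,\eps$\\ \hline
$p=1$ & $\gamma_0\ln(R/\eps)+(L_1R)^{6/5}$ & $\mu,\eps$\\ \hline
$1<p<2$ & $\gamma_0\ln(R/\eps)+X^2$ & $\mu,\eps,R$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
Integration gives $I\asymp\gamma_0\ln(R/\eps)+\gamma_0^{1-p}X^p$. For $p<1$ we let
$s\to\infty$ and get $H\le A(\infty)\lesssim I$.

For $p>1$ put $t_1=(L_0/L_1)^{1/p}$. Then
$\rho(t_1)\asymp\rho(\infty)\asymp R/X$, so $H\gtrsim X^2$. The choice
$s=\max\{t_1,\mu R\}$ gives $H\lesssim X^2+\gamma_0$. Also
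$\gamma_0^{1-p}X^p\le1+X^2$.

For $p=1$ we have $X=L_1R\le1+X^{6/5}$. With $s=\mu Re^k$,
\[
\frac R{\rho(s)}=\frac X{\ln(1+Xe^k/\gamma_0)},\qquad
X\sqrt k\le A(s)\le\gamma_0+X\sqrt k.
\]
The choice $k=X^{2/5}+\ln^+(\gamma_0/X)$ gives $H\lesssim\gamma_0+X^{6/5}$.
Conversely, let $X\ge1$. If $k\ge X^{2/5}$, then $A(s)\ge X^{6/5}$. Otherwise
$R^2/\rho(s)^2\ge X^2/(X^{2/5}+\ln2X)^2\gtrsim X^{6/5}$. For $X<1$ the term
$X^{6/5}$ is absorbed by $I$.
\end{proof}

The middle row lowers the term $(L_1R)^2$ of \cite{GL} to the optimal one. Compared
with \cite{RFGS}, it has no logarithmic gap, it is attained without knowledge of
$R$, $L_0$ or $L_1$, and its lower bound holds inside the strongly monotone class.
On the other hand, the lower bound of \cite{RFGS} covers randomized methods, which
Theorem~\ref{lower} does not. We also note that with constraints
Theorem~\ref{upper} needs the bound $G$ and values of $g$ outside $Q$. If $g$ is
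available only on $Q$, Theorem~\ref{chain} applies under \eqref{loc}, and we do not
claim that its additive terms are optimal.

\end{document}
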